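# STRONG MINIMA OF MULTIPLE INTEGRALS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Necessary and sufficient conditions are obtained for a $C^1$ extremal of a vectorial multiple integral to be a nondegenerate strong relative minimum under constraints $\psi^\alpha(t,x)\le 0$, imposed on the whole domain or on its boundary. The integrand has growth of some order $q\ge1$. The active constraints are independent and stay away from the fixed boundary, and those imposed on the whole domain satisfy a transversality condition. Nothing is assumed about the shape of the contact sets or about strict complementarity. At a boundary contact point the Weierstrass condition contains the contact pressure. Nondegenerate weak minima are characterized as well, without the growth assumption. In an example the extremal is a weak minimum at every positive pressure, but a strong minimum only from a critical pressure on.**

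## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^1$ boundary and outer normal $\nu$. Let $\Gamma_0\subset\partial\Omega$ be closed, possibly empty, and put $\Gamma_1=\partial\Omega\setminus\Gamma_0$. A Lipschitz map $x:\bar\Omega\to\mathbb R^N$ is *admissible* if

$$x=x_0\quad\text{on }\Gamma_0,\tag{1-1}$$

$$\psi^\alpha(t,x(t))\le0\quad\text{for }t\in T^\alpha,\qquad\alpha=1,\dots,m.\tag{1-2}$$

Each $T^\alpha$ is either $\bar\Omega$ or $\partial\Omega$, and the constraint is accordingly called *solid* or *thin*. The functional to be minimized is

$$I(x)=\int_\Omega L(t,x,\nabla x)\,dt+\int_{\partial\Omega}g(t,x)\,dS.\tag{1-3}$$

We ask when a given admissible $x_0$ is a *strong* relative minimum (relative to a uniform neighborhood) or a *weak* one (relative to a $W^{1,\infty}$ neighborhood). In elasticity, thin constraints describe frictionless contact with a rigid obstacle and solid constraints describe confinement.

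For control problems with $n=1$, Russak [16] addressed this question by the indirect method of Hestenes, in the form used by Pennisi [15]. He assumed smooth multipliers, and allowed at each time at most one active constraint whose multiplier density vanishes. In his Weierstrass condition, the product of multiplier and constraint is added to the $E$ function. For the later theory with $n=1$ see [3].

For $n,N>1$ and no constraints, the Weierstrass condition is Morrey's quasiconvexity together with the boundary condition of Ball and Marsden [1]. Hestenes [10] gave sufficient conditions of convexity type. The sufficiency of the strengthened quasiconvexity conditions, conjectured by Ball, was proved by Grabovsky and Mengesha [9]; see also [4], [5]. These theorems assume growth of order $q\ge2$. Pointwise equality constraints are considered in [2]. For contact problems there are existence theorems [6] and multiplier rules [17], but we know of no corresponding sufficiency theorem.

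Such a theorem, with its converse, is proved here. The term which Russak adds to the $E$ function turns out to be decisive when $n>1$. A perturbation with gradient of order one on a region of size $r$ changes the integral by an amount of order $r^n$. The work it does against a contact pressure on $\partial\Omega$ is of the same order. Thus pressure can stabilize a boundary at which the Ball–Marsden condition fails, and Theorem 3.3 shows that the amount of pressure matters. We do not treat differential or isoperimetric side conditions.

The normalization of a minimizing sequence in §§7 and 8 follows [10], [15], [16]. The use of a Gårding inequality derived from quasiconvexity follows [19], [4], [11], and the shifted grid of §6 also appears in [20]. The splitting into positive and negative parts in Lemma 5.2 goes back to Mignot [14].

## 2. Assumptions

Functions written without arguments, or with the argument $t$ alone, are evaluated along $x_0$. The gradient variable of $L$ is $p$. Put

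$$s^\alpha(t)=-\psi^\alpha(t,x_0(t)),\qquad a^\alpha(t)=\psi^\alpha_x(t,x_0(t)),\qquad S^\alpha=\{t\in T^\alpha:s^\alpha(t)=0\}.$$

We call $\alpha$ *active* at $t$ if $t\in S^\alpha$. The first variation is

$$\delta I(z)=\int_\Omega(L_x\cdot z+L_p\cdot\nabla z)\,dt+\int_{\partial\Omega}g_x\cdot z\,dS.$$

The first three assumptions are as follows.

(i) The map $x_0$ is admissible and belongs to $C^1(\bar\Omega)$. The $\psi^\alpha$ are of class $C^2$. The functions $L$, $g$ and their derivatives of order at most two in $(x,p)$ are continuous in $(t,x,p)$. For some $c>0$, the set $\Gamma_0\cap B(t,r)$ has surface measure at least $cr^{n-1}$ whenever $t\in\Gamma_0$ and $0<r<1$.

(ii) No constraint is active on $\Gamma_0$. At each $t$ the vectors $a^\alpha(t)$ of the active constraints are linearly independent.

(iii) There are finite measures $\lambda_\alpha\ge0$ on $S^\alpha$ such that, for all Lipschitz $z$ vanishing on $\Gamma_0$,

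$$\delta I(z)+\sum_\alpha\int a^\alpha\cdot z\,d\lambda_\alpha=0.\tag{2}$$

By (ii) there are $C^1$ vector fields $e_\alpha$ on $\bar\Omega$ with

$$e_\alpha=0\ \text{ on }\Gamma_0,\qquad a^\beta\cdot e_\alpha=\delta^\beta_\alpha\ \text{ in a neighborhood of }S^\beta.\tag{3}$$

Indeed, near any point take vectors dual to the $a^\alpha$ active at that point, take zero for the other indices, and patch by a partition of unity. Since $-\sum e_\alpha$ is a strictly feasible direction, (iii) is the usual multiplier rule and holds at every weak relative minimum.

LEMMA 2.1. *For Lipschitz $f$,*

$$\int|f|\,d\lambda_\alpha+\int_{\partial\Omega}|f|\,dS\le C\int_\Omega(|f|+|\nabla f|)\,dt.\tag{4}$$

*The restriction of $\lambda_\alpha$ to $\partial\Omega$ is $\mu_\alpha\,dS$ with $\mu_\alpha$ continuous, and*

$$L_p\nu+g_x+\sum_\alpha\mu_\alpha a^\alpha=0\quad\text{on }\Gamma_1.\tag{5}$$

*Proof.* For (4), take $z=|f|e_\alpha$ in (2) and use the trace inequality.

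Next let $\chi_h=(1-\operatorname{dist}(t,\partial\Omega)/h)_+$. As $h\to0$ we have $\int_\Omega X\cdot\nabla\chi_h\to\int_{\partial\Omega}X\cdot\nu$ for every continuous field $X$. This holds for smooth $X$ by the divergence theorem, and $\int|\nabla\chi_h|$ is bounded. Replacing $z$ by $\chi_hz$ in (2) therefore gives

$$\int_{\partial\Omega}(L_p\nu+g_x)\cdot z\,dS+\sum_\alpha\int_{\partial\Omega}a^\alpha\cdot z\,d\lambda_\alpha=0.$$

The choice $z=fe_\alpha$ yields $\mu_\alpha=-(L_p\nu+g_x)\cdot e_\alpha$, and then (5) follows. ∎

By (4), applied to $f$ and to $f^2$, each $f\in H^1(\Omega)$ determines by continuity an element of $L^2(\lambda_\alpha)$.

We call $\mu_\alpha$ the *pressure*. For $t\in\partial\Omega$ put

$$\Delta(t)=\{\alpha:\mu_\alpha(t)>0\},\qquad\sigma^\alpha(t)=-\partial s^\alpha/\partial\nu,$$

and put $\Delta(t)=\emptyset$ for $t\in\Omega$. The remaining assumptions are these.

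(iv) If $\alpha\in\Delta(t)$ is solid, then $\sigma^\alpha(t)>0$.

(v) There are $q\ge1$ and a modulus of continuity $\omega$ such that, for $x,x'$ in a neighborhood of the range of $x_0$,

$$|L_p(t,x,p)|\le C(1+|p|)^{q-1},$$
$$|L(t,x,p)-L(t',x',p)|\le\omega(|t-t'|+|x-x'|)(1+|p|)^q.$$

Assumption (iv) is void for thin constraints. It is automatic when $n=N$, $\det\nabla x_0\ne0$ and $\psi^\alpha$ does not depend on $t$. In that case $\nabla s^\alpha\neq0$ at a boundary point where $s^\alpha$ attains its minimum over $\bar\Omega$.

## 3. Admissible variations and statement of the results

Define

$$E(t,\xi)=L(t,x_0,\nabla x_0+\xi)-L(t)-L_p(t)\cdot\xi,$$
$$V(\xi)=(1+|\xi|^2)^{q/2}-1,\qquad D(u)=\int_\Omega\big(V(\nabla u)+|u|^2\big)\,dt.$$

For $q=1$, $\int V$ is the functional $K$ of [16].

For a compact set $S\subset\bar\Omega$, let $H^1_S$ be the closure in $H^1(\Omega)$ of the Lipschitz functions vanishing near $S$. A map $z\in H^1(\Omega;\mathbb R^N)$ is an *admissible variation* if

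$$z^i\in H^1_{\Gamma_0}\ \text{ for all }i,\qquad(a^\alpha\cdot z)_+\in H^1_{S^\alpha}\ \text{ for all }\alpha,\qquad\delta I(z)=0.\tag{6}$$

The second variation is $J_2(z)=\int_\Omega L_{pp}(\nabla z,\nabla z)\,dt+B(z)$, where

$$B(z)=\int_\Omega\big[L_{xx}(z,z)+2L_{xp}(z,\nabla z)\big]dt+\int_{\partial\Omega}g_{xx}(z,z)\,dS+\sum_\alpha\int\psi^\alpha_{xx}(z,z)\,d\lambda_\alpha.$$

For $t\in\partial\Omega$ let $H=H(t)=\{y:y\cdot\nu(t)<0\}$ and $d(y)=\operatorname{dist}(y,\partial H)$. A *test map* is a Lipschitz map of bounded support on $\mathbb R^n$ or on $\bar H$. It need not vanish on $\partial H$. We consider three conditions.

**(W1)** For each $t\in\bar\Omega$ there is $b>0$ such that, for all test maps on $\mathbb R^n$,

$$\int E(t,\nabla\varphi)\,dy\ge b\int V(\nabla\varphi)\,dy.\tag{7}$$

**(W2)** For each $t\in\bar\Gamma_1$ there is $b>0$ such that

$$\int_HE(t,\nabla\varphi)\,dy-\sum_{\alpha\in\Delta(t)}\mu_\alpha(t)\int_{\partial H}a^\alpha(t)\cdot\varphi\,dS\ge b\int_HV(\nabla\varphi)\,dy\tag{8}$$

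for all test maps on $\bar H$ which satisfy, for each $\alpha\in\Delta(t)$,

$$a^\alpha(t)\cdot\varphi\le0\ \text{ on }\partial H,\qquad a^\alpha(t)\cdot\varphi\le\sigma^\alpha(t)\,d\ \text{ in }H\text{ if }\alpha\text{ is solid}.\tag{9}$$

**(J)** $J_2(z)>0$ for every nonzero admissible variation.

Our main result is the following.

THEOREM 3.1. *Assume* (i)–(v). *There exist $b,\varepsilon>0$ such that*

$$I(x)-I(x_0)\ge b\,D(x-x_0)\tag{10}$$

*for all admissible $x$ with $\|x-x_0\|_\infty<\varepsilon$ if and only if* (W1), (W2) *and* (J) *hold.*

*If $x_0$ is any strong relative minimum, then* (7) *and* (8) *hold with $b=0$, and $J_2\ge0$ on the admissible variations.*

Active constraints with zero pressure do not appear in (W2), however many there are. Where $\Delta(t)$ is empty, (W2) is the strengthened Ball–Marsden condition. For $n=1$, (W1) amounts to $E\ge bV$ and implies (W2), so the pressure plays no role.

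The next theorem needs $L$ only near the graph of $(x_0,\nabla x_0)$. It therefore applies to elastic energies which become infinite as $\det p\to0$.

THEOREM 3.2. *Assume* (i)–(iv). *There exist $b,\varepsilon>0$ such that $I(x)-I(x_0)\ge b\|x-x_0\|_{H^1}^2$ for all admissible $x$ with $\|x-x_0\|_{W^{1,\infty}}<\varepsilon$ if and only if* (J) *and the following two conditions hold.*

**(L1)** *For each $t\in\bar\Omega$ there is $b>0$ such that $\int L_{pp}(t)(\nabla\varphi,\nabla\varphi)\ge b\int|\nabla\varphi|^2$ for all test maps on $\mathbb R^n$.*

**(L2)** *For each $t\in\bar\Gamma_1$ an inequality of the same form holds on $H(t)$, for the test maps with $a^\alpha(t)\cdot\varphi=0$ on $\partial H$ for all $\alpha\in\Delta(t)$.*

Condition (L1) is the strict Legendre–Hadamard condition. Condition (L2) is the positivity condition for a half space which slides along the obstacle; compare [13], [18] for a free half space. It depends on where the pressure is positive, but has no term measuring its size. The corresponding simplification of (W2) is false, as the following example shows.

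THEOREM 3.3. *Let $\Omega$ be the unit disc in $\mathbb R^2$, $N=2$ and $\Gamma_0=\emptyset$. Fix $\gamma>2$ and $\kappa>\gamma+\gamma^2/4$. For $\mu>0$ consider*

$$I(x)=\int_\Omega\big(|\nabla x|^2+|\nabla x|^4-\gamma\det\nabla x+\kappa|x|^2\big)dt-\mu\int_{\partial\Omega}t\cdot x\,dS$$

*under the thin constraint $t\cdot x\le0$. Then $x_0=0$ is a proper weak relative minimum for every $\mu>0$, although the Ball–Marsden inequality $\int_HE(t,\nabla\varphi)\ge0$ fails at every boundary point. There is $\mu_c\in(0,\infty)$ such that $x_0$ is a proper strong relative minimum for $\mu>\mu_c$, and is not a strong relative minimum for $\mu<\mu_c$.*

Assumptions (i)–(v) are in force in §§4–8.

## 4. Reduction to linear constraints

Let $V_1(r)=r$ for $r\le1$ and $V_1(r)=r^{q-1}$ for $r\ge1$. Then $V(\xi)$ is comparable to $|\xi|V_1(|\xi|)$, and $|E_\xi|+|V_\xi|\le CV_1(|\xi|)$. In particular $|E|\le CV$.

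Suppose that $0<\theta\le1$ and $|\xi'-\xi|\le\theta|\xi|+\rho$. Treating the cases $\rho\le\theta|\xi|$ and $\rho>\theta|\xi|$ separately, we find

$$|E(t,\xi')-E(t,\xi)|+|V(\xi')-V(\xi)|\le C\theta V(\xi)+C_\theta V(\rho).\tag{11}$$

Using the continuity of $L_{pp}$ for $|\xi|\le1$ and (v) for $|\xi|\ge1$, we obtain a modulus $\omega_1$ with

$$|E(t,\xi)-E(t',\xi)|\le\omega_1(|t-t'|)V(\xi).\tag{12}$$

Finally, by (4),

$$\begin{aligned}|B(w)|+\int_{\partial\Omega}|w|^2dS+\sum_\alpha\int|w|^2d\lambda_\alpha&\le C\int_\Omega(|w|^2+|w||\nabla w|)\\&\le\theta\int_\Omega V(\nabla w)+C_\theta\int_\Omega|w|^2.\end{aligned}\tag{13}$$

The last step holds when $\|w\|_\infty$ is small in terms of $\theta$, because $V(\xi)\ge c|\xi|$ for $|\xi|\ge1$.

Let $\mathcal W$ be the set of Lipschitz maps $w$ with $w=0$ on $\Gamma_0$ and $a^\alpha\cdot w\le s^\alpha$ on $T^\alpha$ for all $\alpha$. For $w\in\mathcal W$, (2) gives

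$$\delta I(w)=\sum_\alpha\int|a^\alpha\cdot w|\,d\lambda_\alpha\ge\sum_\alpha\int_{\partial\Omega}\mu_\alpha|a^\alpha\cdot w|\,dS.\tag{14}$$

Define

$$F(w)=\int_\Omega E(t,\nabla w)\,dt+\tfrac12B(w)+\delta I(w).$$

LEMMA 4.1. *The admissible maps $x$ uniformly near $x_0$ correspond one to one to the elements $w\in\mathcal W$ uniformly near $0$. The norms of $w$ and $x-x_0$ are comparable, both in $L^\infty$ and in $W^{1,\infty}$. As $\|w\|_\infty\to0$,*

$$D(x-x_0)=(1+o(1))D(w),\qquad I(x)-I(x_0)=F(w)+o(1)D(w).$$

*Proof.* Write $u=x-x_0$ and set

$$r^\alpha(t,u)=\psi^\alpha(t,x_0+u)+s^\alpha-a^\alpha\cdot u,\qquad w=u+\sum_\alpha r^\alpha(t,u)e_\alpha.$$

The $r^\alpha$ are of class $C^1$, with $r^\alpha=O(|u|^2)$, $r^\alpha_u=O(|u|)$ and $r^\alpha_t=o(|u|)$. Hence $u\mapsto w$ is invertible near $0$, with an inverse of class $C^1$ in $(t,w)$, and

$$|u-w|\le C|w|^2,\qquad|\nabla u-\nabla w|\le C|w||\nabla w|+o(|w|).\tag{15}$$

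By (3), $w=u$ on $\Gamma_0$, and $a^\alpha\cdot w-s^\alpha=\psi^\alpha(t,x)$ near $S^\alpha$. On the rest of $T^\alpha$ both forms of the constraint hold for all small $u$. This gives the correspondence.

As $u\to0$ we have, uniformly in $t$ and $\xi$,

$$\begin{aligned}L(t,x_0+u,\nabla x_0+\xi)={}&L+L_x\cdot u+L_p\cdot\xi+E(t,\xi)\\&+L_{xp}(u,\xi)+\tfrac12L_{xx}(u,u)+o(1)(V(\xi)+|u|^2).\end{aligned}$$

To see this, fix a small $\delta$. For $|\xi|\le\delta$ use Taylor's theorem. For $|\xi|>\delta$ use (v) and $(1+|\xi|)^q\le C_\delta V(\xi)$. Then let $\delta\to0$.

Moreover, by (2) and (3),

$$\delta I(u)=\delta I(w)+\sum_\alpha\int r^\alpha\,d\lambda_\alpha,\qquad r^\alpha=\tfrac12\psi^\alpha_{xx}(u,u)+o(|u|^2).$$

Expand $g$ to second order as well, and replace $u$ by $w$ in the remaining terms. By (11), (13) and (15), the total error is $o(1)D(w)$. The same estimates compare $D(u)$ with $D(w)$. ∎

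We shall also need local coordinates at a point $t_0$. If $t_0\in\Omega$, put $H=\mathbb R^n$ and $\tau(y)=t_0+y$. If $t_0\in\partial\Omega$, put $H=H(t_0)$, and let $\tau$ be a local $C^1$ diffeomorphism carrying $H$ to $\Omega$, with $\tau(0)=t_0$ and $\nabla\tau(0)=\mathrm{Id}$. Define

$$A(t)v=v+\sum_{\alpha\text{ active at }t_0}\big[(a^\alpha(t)-a^\alpha(t_0))\cdot v\big]e_\alpha(t_0).$$

We say that $v$ and $\varphi$ *correspond* if $\varphi(y)=A(t)v(t)$ with $t=\tau(y)$. Then, for $\alpha$ active at $t_0$ and as $y\to0$,

$$a^\alpha(t_0)\cdot\varphi(y)=a^\alpha(t)\cdot v(t),\qquad|\nabla\varphi(y)-\nabla v(t)|\le o(1)|\nabla v(t)|+C|v(t)|.\tag{16}$$

If $\alpha\in\Delta(t_0)$, then $\mu_\alpha>0$, and so $s^\alpha=0$, on $\partial\Omega$ near $t_0$. If such an $\alpha$ is solid, it follows that

$$s^\alpha(\tau(y))=(\sigma^\alpha(t_0)+o(1))\,d(y).\tag{17}$$

## 5. Necessity of the conditions

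In this section we suppose that, for some $b\ge0$,

$$\liminf F(w)/D(w)\ge b\qquad\text{as }\|w\|_\infty\to0,\quad w\in\mathcal W\setminus\{0\}.\tag{18}$$

LEMMA 5.1. *The inequalities in* (W1) *and* (W2) *hold with the constant $b$ of* (18).

*Proof.* Let $t_0\in\Omega\cup\Gamma_1$, and let $\varphi$ be a test map on $\bar H$ satisfying (9) at $t_0$. Let $\Delta'$ be the set of indices active at $t_0$ but not in $\Delta(t_0)$.

Suppose first that also $a^\alpha(t_0)\cdot\varphi\le0$ everywhere for $\alpha\in\Delta'$. Fix $\theta\in(0,1)$, and let $w_r$ correspond to $y\mapsto(1-\theta)r\varphi(y/r)$. By (16), (17) and (iv), $w_r\in\mathcal W$ for small $r$. By (13), $B(w_r)=O(r^{n+1})$.

Divide by $r^n$, let $r\to0$, and then let $\theta\to0$. The quantities $D(w_r)$ and $\int E(t,\nabla w_r)$ give $\int_HV(\nabla\varphi)$ and $\int_HE(t_0,\nabla\varphi)$. By (5), the quantity $\delta I(w_r)$ gives

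$$\int_HL_p(t_0)\cdot\nabla\varphi+\int_{\partial H}g_x(t_0)\cdot\varphi=-\sum_\alpha\mu_\alpha(t_0)\int_{\partial H}a^\alpha(t_0)\cdot\varphi.$$

Thus (18) yields (7) or (8) for this $\varphi$.

We now remove the extra restriction. Let $l=n$ if $t_0\in\Omega$ and $l=n-1$ otherwise. Choose $k^l$ translates $\varphi(\cdot-y_j)$ with disjoint supports, translating along $\partial H$ in the second case. They can be placed in $B(0,Rk)$ with $R$ independent of $k$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $B(0,R)$, and let $h=\max_\alpha\|a^\alpha(t_0)\cdot\varphi\|_\infty$. Put

$$\Phi_k(y)=\sum_j\varphi(y-y_j)-h\,\chi(y/k)\sum_{\alpha\in\Delta'}e_\alpha(t_0).\tag{19}$$

This map satisfies (9) and the extra restriction. Its last term does not affect the pressure term. The gradient of that term is $O(1/k)$, and is supported on a set of volume $O(k^n)$ disjoint from the translates.

Hence each side of the inequality for $\Phi_k$ is $k^l$ times the same side for $\varphi$, plus $O(k^{n-2})$. Since $l\ge n-1$, the inequality for $\varphi$ follows as $k\to\infty$.

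The remaining points of $\bar\Omega$ and $\bar\Gamma_1$ are reached by (12) and the continuity of $\nu$. Note here that no constraint is active near $\bar\Gamma_1\setminus\Gamma_1$. ∎

For the second variation we use Lipschitz truncation in the following form (see the proof of Theorem 3 in [8, §6.6.3]). For $f\in H^1(\Omega)$ there are functions $f_R$ with $\|f_R\|_{W^{1,\infty}}\le CR$ and $|\{f_R\ne f\}|=o(R^{-2})$ as $R\to\infty$. Consequently $f_R\to f$ in $H^1$ and, by Schwarz's inequality,

$$\|f_R-f\|_{W^{1,1}}=o(1/R).\tag{20}$$

If $f\ge0$, we may take $f_R\ge0$.

LEMMA 5.2. *Every admissible variation satisfies $\frac12J_2(z)\ge b\int_\Omega(\frac q2|\nabla z|^2+|z|^2)$.*

*Proof.* Write $a^\alpha\cdot z=f_+^\alpha-f_-^\alpha$ with $f^\alpha_\pm\ge0$ its positive and negative parts. By (6), $f_+^\alpha=0$ in $L^2(\lambda_\alpha)$. Then (2) and $\delta I(z)=0$ give $\int f_-^\alpha\,d\lambda_\alpha=0$.

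Choose Lipschitz $\zeta_j\to z$ in $H^1$ which vanish on $\Gamma_0$, and Lipschitz $h^\alpha_j\to f^\alpha_+$ in $H^1$ which vanish near $S^\alpha$. Put

$$z_{j,R}=\zeta_j+\sum_\alpha\big[h_j^\alpha-(f^\alpha_-)_R-a^\alpha\cdot\zeta_j\big]e_\alpha.$$

Fix $j$. In a neighborhood of $S^\alpha$ independent of $R$ we have $a^\alpha\cdot z_{j,R}=-(f_-^\alpha)_R\le0$. By (2), (4) and (20), $\delta I(z_{j,R})=o(1/R)$. So we can choose $\varepsilon=\varepsilon(R)>0$ with

$$\varepsilon R\to0,\qquad\delta I(z_{j,R})/\varepsilon\to0.$$

Then $w=\varepsilon z_{j,R}$ tends to $0$ in $W^{1,\infty}$, belongs to $\mathcal W$ for large $R$, and satisfies $\delta I(w)=o(\varepsilon^2)$. Taylor's theorem and (18) give the asserted inequality for the $H^1$ limit $z_j$ of $z_{j,R}$. Finally $z_j\to z$ in $H^1$. ∎

## 6. A Gårding inequality

LEMMA 6.1. *Suppose that* (W1) *holds at $t_0\in\bar\Omega$, and that* (W2) *holds at $t_0$ if $t_0\in\bar\Gamma_1$. Then there are $r,b,\theta_0,C>0$ with the following properties. For $\alpha\in\Delta(t_0)$ we have $\mu_\alpha>0$ on $\partial\Omega\cap\bar B(t_0,2r)$. Moreover*

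$$\int_\Omega E(t,\nabla v)+\sum_{\alpha\in\Delta(t_0)}\int_{\partial\Omega}\mu_\alpha|a^\alpha\cdot v|\,dS\ge b\int_\Omega V(\nabla v)-C\int_\Omega|v|^2\tag{21}$$

*for every Lipschitz $v$ supported in $B(t_0,r)$ such that $|v|\le1$, $v=0$ on $\Gamma_0$, and*

$$a^\alpha\cdot v\le s^\alpha+\theta_0\operatorname{dist}(t,\partial\Omega)\quad\text{on }T^\alpha,\qquad\alpha\in\Delta(t_0).\tag{22}$$

*Proof.* If $t_0\notin\bar\Gamma_1$, then for small $r$ the map $v$ extends by zero to $\mathbb R^n$, and (21) follows from (7) and (12).

Let $t_0\in\bar\Gamma_1$, let $\varphi$ correspond to $v$, and fix a small $\theta>0$. Take $r$ and $\theta_0$ small in terms of $\theta$. By (16), (17), (22) and (iv), the map $(1-\theta)\varphi$ satisfies (9) at $t_0$. By the continuity of $\mu_\alpha$ and of the surface element,

$$(1-\theta)\mu_\alpha(t_0)\int_{\partial H}|a^\alpha(t_0)\cdot\varphi|\le\int_{\partial\Omega}\mu_\alpha|a^\alpha\cdot v|,\qquad\alpha\in\Delta(t_0).$$

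By (11), (12) and (16), the integrals $\int_HE(t_0,(1-\theta)\nabla\varphi)$ and $\int_\Omega E(t,\nabla v)$ differ by at most $C\theta\int V(\nabla v)+C_\theta\int|v|^2$. The same is true of the corresponding integrals of $V$. Apply (8) to $(1-\theta)\varphi$ and choose $\theta$ small enough. ∎

LEMMA 6.2. *Suppose that the conclusion of Lemma 6.1 holds at every point of $\bar\Omega$. Then there are compact sets $P^\alpha\subset\{t\in\partial\Omega:\mu_\alpha(t)>0\}$ and constants $b,\theta_1,C>0$ such that*

$$\int_\Omega E(t,\nabla v)+\delta I(w)\ge b\int_\Omega V(\nabla v)-C\int_\Omega|v|^2\tag{23}$$

*whenever $v=w+h$, where $w\in\mathcal W$, $h=0$ on $\Gamma_0$, $a^\alpha\cdot h=0$ on $P^\alpha$ for all $\alpha$, and $\|w\|_\infty+\|h\|_{W^{1,\infty}}\le\theta_1$.*

*Proof.* Cover $\bar\Omega$ by finitely many of the balls $B(t_j,r_j)$ of Lemma 6.1, and take constants $b,\theta_0,C$ common to all of them. Let $P^\alpha$ be the union of the sets $\partial\Omega\cap\bar B(t_j,2r_j)$ for which $\alpha\in\Delta(t_j)$.

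If $\alpha\in\Delta(t_j)$ and $t\in B(t_j,r_j)$, then a nearest boundary point to $t$ lies in $P^\alpha$. So for small $\theta_1$, the map $v$ satisfies (22) in $B(t_j,r_j)$. The same is true of $\rho v$ whenever $0\le\rho\le1$.

Take a grid of cubes $Q$ of a fixed side, so small that each $Q\cap\bar\Omega$ lies in one of the balls. Fix $\eta\in(0,1)$. Let $\rho_Q$ be a cutoff supported in $Q$ and equal to $1$ on the concentric cube whose side is smaller by the factor $1-\eta$. Let $\mathcal N$ be the part of $\Omega$ outside these smaller cubes. Averaging over translations of the grid, we find one for which

$$\int_{\mathcal N}V(\nabla v)\le n\eta\int_\Omega V(\nabla v).$$

Apply (21) to each $\rho_Qv$ and add. Since $\sum\rho_Q\le1$ and $a^\alpha\cdot v=a^\alpha\cdot w$ on $P^\alpha$, the pressure terms sum to at most $\delta I(w)$, by (14). Outside $\mathcal N$ we have $\rho_Qv=v$ in $Q$. In $\mathcal N$,

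$$|E(t,\nabla v)|+|E(t,\nabla(\rho_Qv))|\le CV(\nabla v)+C_\eta|v|^2,$$

with $C$ independent of $\eta$. The left side of (23) is therefore at least

$$(b-(b+C)n\eta)\int V(\nabla v)-C_\eta\int|v|^2.$$

It remains to choose $\eta$ small. ∎

## 7. Convergent sequences and the limit variation

Let $w_k\in\mathcal W\setminus\{0\}$ satisfy $\|w_k\|_\infty\to0$ and $\varepsilon_k^2:=D(w_k)\to0$. Put $z_k=w_k/\varepsilon_k$. When $q<2$ this sequence need not be bounded in $H^1$. Write $\nabla z_k=G_k+N_k$, where $G_k$ is the restriction of $\nabla z_k$ to $\{|\nabla w_k|\le1\}$. By the definition of $\varepsilon_k$,

$$\|z_k\|_{L^2}+\|G_k\|_{L^2}\le C,\qquad\|N_k\|_{L^1}\le C\varepsilon_k.\tag{24}$$

LEMMA 7.1. *There is $z\in H^1$ such that, along a subsequence, $z_k\to z$ in $L^2(\Omega)$, $L^2(\partial\Omega)$ and $L^2(\lambda_\alpha)$, and $\nabla z_k\rightharpoonup\nabla z$ weakly in $L^1$. Moreover $B(z_k)\to B(z)$ and $\delta I(z_k)\to\delta I(z)$.*

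*Proof.* By (24) we may suppose that $z_k\to z$ in $L^1$ and almost everywhere, and that $G_k\rightharpoonup\nabla z$ in $L^2$. Thus $z\in H^1$. For any fixed Lipschitz $\zeta$,

$$\int|z_k-\zeta||N_k|\le C(\|w_k\|_\infty+\varepsilon_k\|\zeta\|_\infty)\to0.\tag{25}$$

With $\zeta=0$ this shows that $|z_k|^2$ is bounded in $W^{1,1}$, hence compact in $L^1$. So $z_k\to z$ in $L^2(\Omega)$.

Now apply (4) to $|z_k-\zeta|^2$ and use (25):

$$\limsup_k\Big[\int|z_k-\zeta|^2d\lambda_\alpha+\int_{\partial\Omega}|z_k-\zeta|^2dS\Big]\le C\|z-\zeta\|_{L^2}\big(1+\|z\|_{L^2}+\|\zeta\|_{H^1}\big).$$

Letting $\zeta\to z$ in $H^1$ gives the other two strong convergences. The last assertions follow, with (25) disposing of the term $\int L_{xp}(z_k,N_k)$. ∎

LEMMA 7.2. *The limit $z$ satisfies the first two conditions in* (6).

*Proof.* Let $(f_k,S,T)$ be either $(a^\alpha\cdot z_k,S^\alpha,T^\alpha)$ or $(\pm z_k^i,\Gamma_0,\Gamma_0)$, and let $f$ be the limit of $f_k$. We must show that $f_+\in H^1_S$. Since $s^\alpha$ is Lipschitz, in either case

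$$f_k\le C_1\operatorname{dist}(t,S)/\varepsilon_k\quad\text{on }T.$$

Fix $\theta,M>0$ and put $r=\theta\varepsilon_k$. The function $u_k=\min\{(f_k-C_1\theta)_+,M\}$ vanishes at the points of $T$ within distance $r$ of $S$. By (24), $|\nabla u_k|\le G+N$ with $\|G\|_{L^2}\le C$ and $\|N\|_{L^1}\le C\varepsilon_k$.

Cover $\bar\Omega$ by balls $B_j$ of radius $r$, centered in $\bar\Omega$ and with bounded overlap. Take a subordinate partition of unity $\rho_j$ with $|\nabla\rho_j|\le C/r$. Let $c_j=0$ if $\bar B_j$ meets $S$, and otherwise let $c_j$ be the mean of $u_k$ over $B_j\cap\Omega$. Put $\hat u_k=\sum c_j\rho_j$. This is a Lipschitz function vanishing near $S$.

If $\bar B_j$ meets $S$, then $u_k$ vanishes on a fixed fraction of $2B_j\cap\Omega$, or on a part of $2B_j\cap\partial\Omega$ of measure at least $cr^{n-1}$. Poincaré's inequality therefore gives, for every $j$,

$$\int_{3B_j\cap\Omega}|u_k-c_j|\le Cr\int_{CB_j\cap\Omega}|\nabla u_k|.$$

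It follows that $\|\hat u_k-u_k\|_{L^1}\le Cr$. Also $0\le c_j\le M$. Writing $G_j,N_j$ for the means of $G,N$ over $CB_j\cap\Omega$, we get on $B_j$

$$|\nabla\hat u_k|^2\le C\min\{M/r,\,G_j+N_j\}^2\le C\big(G_j^2+MN_j/r\big).$$

Summing over $j$ gives $\int|\nabla\hat u_k|^2\le C(1+M/\theta)$.

Thus $\hat u_k$ is bounded in $H^1_S$, and its limit $\min\{(f-C_1\theta)_+,M\}$ belongs to $H^1_S$. Let $M\to\infty$ and $\theta\to0$. ∎

## 8. Proof of Theorem 3.1

By Lemma 4.1, the inequality (10) implies (18) with $b>0$, and a strong relative minimum implies (18) with $b=0$. Lemmas 5.1 and 5.2 then give both necessity statements.

For sufficiency we use only (J) and the conclusion of Lemma 6.1. Suppose that (10) fails for all $b,\varepsilon>0$. By Lemma 4.1 there are $w_k\in\mathcal W\setminus\{0\}$ with

$$\|w_k\|_\infty\to0,\qquad\limsup_k F(w_k)/D(w_k)\le0.\tag{26}$$

By (13) and by (23) with $h=0$, we have $F(w_k)\ge\frac b2D(w_k)-C\|w_k\|_{L^2}^2$ for large $k$. Hence

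$$\varepsilon_k^2=D(w_k)\le C\|w_k\|^2_{L^2}\to0.$$

So §7 applies, and the limit $z$ is not zero.

Since $|\int E(t,\nabla w_k)|+|B(w_k)|\le C\varepsilon_k^2$, (14) and (26) give $0\le\delta I(z_k)\le C\varepsilon_k$. Thus $\delta I(z)=0$, and $z$ is an admissible variation by Lemma 7.2. By (14) we also have $a^\alpha\cdot z=0$ almost everywhere on $\{\mu_\alpha>0\}$.

We next approximate $z$ in $H^1$ by Lipschitz maps $\zeta$ such that

$$\zeta=0\ \text{ on }\Gamma_0,\qquad a^\alpha\cdot\zeta=0\ \text{ on }P^\alpha.\tag{27}$$

Let $\chi_\alpha$ be Lipschitz, equal to $1$ on $P^\alpha$, and zero on $\partial\Omega\setminus\{\mu_\alpha>0\}$. Then $\chi_\alpha a^\alpha\cdot z$ has zero trace, so it is the $H^1$ limit of functions $f_j^\alpha\in C_c^\infty(\Omega)$. Take Lipschitz $\zeta_j\to z$ vanishing on $\Gamma_0$. By (3), the maps

$$\zeta_j-\sum_\alpha(\chi_\alpha a^\alpha\cdot\zeta_j-f^\alpha_j)e_\alpha$$

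satisfy (27), and they converge to $z$.

Fix such a $\zeta$ and put $v_k=w_k-\varepsilon_k\zeta$. Then $\int V(\nabla v_k)=O(\varepsilon_k^2)$. Consider

$$E(t,\xi+\eta)-E(t,\xi)-L_{pp}(\xi,\eta)-\tfrac12L_{pp}(\eta,\eta),\qquad|\eta|\le\delta\le1.$$

For $|\xi|\le\delta$ its absolute value is at most $\omega_2(\delta)(|\xi|^2+|\eta|^2)$, where $\omega_2(\delta)\to0$ as $\delta\to0$. For $|\xi|>\delta$ it is at most $C_\delta|\eta|V(\xi)$.

Take $\xi=\nabla v_k$ and $\eta=\varepsilon_k\nabla\zeta$, and integrate. Let $k\to\infty$ and then $\delta\to0$. By Lemma 7.1,

$$\varepsilon_k^{-2}\int\big[E(t,\nabla w_k)-E(t,\nabla v_k)\big]\to\int\big[L_{pp}(\nabla z-\nabla\zeta,\nabla\zeta)+\tfrac12L_{pp}(\nabla\zeta,\nabla\zeta)\big].$$

For large $k$, Lemma 6.2 applies with $h=-\varepsilon_k\zeta$ and gives

$$\varepsilon_k^{-2}\Big[\int E(t,\nabla v_k)+\delta I(w_k)\Big]\ge-C\|z_k-\zeta\|^2_{L^2}.$$

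Here $C$ does not depend on $\zeta$. Adding the last two relations and using (26), we obtain

$$0\ge\int\big[L_{pp}(\nabla z-\nabla\zeta,\nabla\zeta)+\tfrac12L_{pp}(\nabla\zeta,\nabla\zeta)\big]+\tfrac12B(z)-C\|z-\zeta\|_{L^2}^2.$$

As $\zeta\to z$ this becomes $J_2(z)\le0$, contrary to (J). ∎

## 9. Proof of Theorem 3.2

The following lemma converts pressure into control of the normal displacement.

LEMMA 9.1. *Let $f$ be a scalar test map on $\bar H$, and put $X=\int_{\partial H}|f|$ and $Y=\int_H|\nabla f|^4$. There is a test map $\tilde f$, equal to $f$ on $\partial H$, such that*

$$\int_H|\nabla\tilde f|^2\le CX^{2/3}Y^{1/3}.$$

*In particular $\int_H|\nabla\tilde f|^2\le\eta X+C_\eta Y$ and $\int_H|\nabla\tilde f|^2\le C_\eta X+\eta Y$ for every $\eta>0$.*

*Proof.* If $X=0$, take $\tilde f=0$. Otherwise put $\ell=(Y/X)^{1/3}$ and

$$\tilde f=(\operatorname{sgn}f)\,(|f|-\ell d)_+.$$

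Let $U=\{|f|>\ell d\}$, and let $y'$ denote the projection of $y$ on $\partial H$. On $U$, either $|f(y')|>\ell d/2$ or $|f(y)-f(y')|>\ell d/2$. The first set has measure $2X/\ell$. By Hardy's inequality, the second has measure at most $CY/\ell^4=CX/\ell$. Hence

$$\int|\nabla\tilde f|^2\le2\int_U(|\nabla f|^2+\ell^2)\le2|U|^{1/2}Y^{1/2}+2\ell^2|U|\le CX^{2/3}Y^{1/3}.$$

The last assertions follow from Young's inequality. ∎

For $M\ge0$, let $L^M$ be the second order Taylor polynomial of $L$ in $(x,p)$ about $(x_0(t),\nabla x_0(t))$, plus $M|p-\nabla x_0(t)|^4$. Let $I^M$ be the resulting functional. It has the same first variation, multipliers and second variation as $I$. It satisfies (v) with $q=4$, and also with $q=2$ when $M=0$. Its $E$ function is

$$E^M(t,\xi)=\tfrac12L_{pp}(t)(\xi,\xi)+M|\xi|^4.$$

As $x\to x_0$ in $W^{1,\infty}$ we have $I^M(x)-I(x)=o(\|x-x_0\|_{H^1}^2)$. So the growth property in Theorem 3.2 holds for $I$ if and only if it holds for $I^M$.

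*Necessity.* Take $M=0$ and $q=2$. Then (18) holds with some $b>0$, for $w$ restricted to a $W^{1,\infty}$ neighborhood of $0$. The proof of Lemma 5.2 uses only such $w$, so (J) holds.

The proof of Lemma 5.1 uses only such $w$ when $\|\nabla\varphi\|_\infty$ is small. If $\varphi$ is as in (L2), then by (iv) its small multiples satisfy (9), and their pressure term is zero. Now (L1) and (L2) follow by homogeneity.

*Sufficiency.* By (L1), (W1) holds for $E^M$ with $q=4$ whenever $M\ge1$. Fix $t\in\bar\Gamma_1$ and let $\varphi$ satisfy (9). With the notation of Lemma 9.1 put

$$\tilde\varphi=\sum_{\alpha\in\Delta(t)}\tilde f^\alpha e_\alpha(t),\qquad f^\alpha=a^\alpha(t)\cdot\varphi.$$

Condition (L2) applies to $\varphi-\tilde\varphi$. Expanding the quadratic form and using Young's inequality, we get, for some $b'>0$,

$$\tfrac12\int_HL_{pp}(t)(\nabla\varphi,\nabla\varphi)\ge b'\int_H|\nabla\varphi|^2-C\int_H|\nabla\tilde\varphi|^2.$$

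Since $\mu_\alpha(t)>0$ for $\alpha\in\Delta(t)$, Lemma 9.1 provides $M_0(t)$ such that

$$C\int_H|\nabla\tilde\varphi|^2\le\sum_{\alpha\in\Delta(t)}\mu_\alpha(t)\int_{\partial H}|f^\alpha|+M_0(t)\int_H|\nabla\varphi|^4.$$

So (W2) holds at $t$ for $E^M$ with $M=M_0(t)+1$.

Thus each point of $\bar\Omega$ has a ball on which (21) holds for some $M$, and (21) persists when $M$ is increased. Choose finitely many of these balls covering $\bar\Omega$, and take the largest of their values of $M$. The proofs of Lemma 6.2 and §8 use only such a finite cover. They give (10) for $I^M$ with $q=4$, and hence the required inequality for $I$. ∎

## 10. Proof of Theorem 3.3

Here $a=t=\nu$ on $\partial\Omega$, $\lambda=\mu\,dS$, $q=4$, and

$$E(\xi)=|\xi|^2+|\xi|^4-\gamma\det\xi.$$

Assumptions (i)–(v) hold. The integral of $\det\nabla\varphi$ vanishes for test maps on $\mathbb R^2$, and for test maps on $\bar H$ with $\nu\cdot\varphi=0$ on $\partial H$. This gives (W1), (L1) and (L2).

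An admissible variation $z$ is tangential on the circle. For such $z$, by approximation with smooth tangential fields,

$$\int_\Omega\det\nabla z=\tfrac12\int_{\partial\Omega}|z|^2dS=\tfrac12\int_\Omega\operatorname{div}(|z|^2t)\le\int_\Omega(|z|^2+|z||\nabla z|).$$

Therefore

$$\tfrac12J_2(z)=\int\big(|\nabla z|^2-\gamma\det\nabla z+\kappa|z|^2\big)\ge(\kappa-\gamma-\gamma^2/4)\int|z|^2,$$

and (J) holds. By Theorem 3.2, $x_0$ is a proper weak relative minimum for every $\mu>0$.

By rotation invariance it suffices to examine (W2) for $H=\{y_2>0\}$. There (9) reads $\varphi_2\ge0$ on $\partial H$. Put

$$\mathcal E(\varphi)=\int_HE(\nabla\varphi),\qquad X(\varphi)=\int_{\partial H}\varphi_2.$$

Let $\mu_c$ be the infimum of those $\mu\ge0$ for which $\mathcal E+\mu X\ge0$ on all test maps satisfying (9).

*The number $\mu_c$ is finite.* Let $\tilde\varphi=(0,\tilde\varphi_2)$, with $\tilde\varphi_2$ given by Lemma 9.1. Since $\int_H\det\nabla(\varphi-\tilde\varphi)=0$, there is $\mu_1$ such that

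$$\gamma\int\det\nabla\varphi\le\tfrac12\int|\nabla\varphi|^2+C\int|\nabla\tilde\varphi|^2\le\tfrac12\int(|\nabla\varphi|^2+|\nabla\varphi|^4)+\mu_1X.$$

Hence

$$\mathcal E+\mu_1X\ge\tfrac14\int_HV(\nabla\varphi).\tag{28}$$

*The number $\mu_c$ is positive.* The holomorphic map $(y_1+iy_2+i)^{-1}$ has finite Dirichlet integral on $H$ and satisfies $|\nabla\varphi|^2=2\det\nabla\varphi$. Its cutoffs converge to it in the Dirichlet norm. Since $\gamma>2$, a small multiple $\varphi$ of a suitable cutoff has $\mathcal E(\varphi)<0$. This is the failure of the Ball–Marsden inequality.

Form $\Phi_k$ as in (19) from $k$ translates of $\varphi$, lifting the second component so that it is nonnegative. Then $\Phi_k$ satisfies (9), and

$$\mathcal E(\Phi_k)=k\,\mathcal E(\varphi)+O(1)<0$$

for large $k$. For such a $k$ we have $\mathcal E(\Phi_k)+\mu X(\Phi_k)<0$ when $\mu$ is small. So $\mu_c>0$.

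If $\mu<\mu_c$, then (8) fails with $b=0$, and by Theorem 3.1 the map $x_0$ is not a strong relative minimum.

If $\mu>\mu_c$, choose $\theta\in(0,1)$ with $(1-\theta)\mu_c+\theta\mu_1\le\mu$. Combining $\mathcal E+\mu_cX\ge0$ with (28) gives (W2) with $b=\theta/4$. Theorem 3.1 then shows that $x_0$ is a proper strong relative minimum. ∎

The usual abstract sufficient condition [12] fails in this example for every $\mu$. Indeed, let $z_r$ correspond to $\Phi_k(y/r)$ at a boundary point. Then $t\cdot z_r\le0$ on $\partial\Omega$ and $\delta I(z_r)/\|z_r\|_{H^1}\to0$, while $J_2(z_r)$ has a negative limit. So $J_2$ is not positive on any of the enlarged critical cones required there. For background on the boundary conditions of elasticity used in these examples of constraints, see [7].
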